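# On the Equivalence of $l_p$ and Maximally Sparse Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Leahy and Jeffs stated that, under linear response constraints on a real weight vector, every global minimizer of the $l_p$ cost is maximally sparse when $0<p<1$ and $p$ lies below an explicit threshold $p_1$. A two-paragraph proof of this theorem is given, with the same threshold and no additional hypothesis. The $l_p$ minimizer is compared with the *cheapest* of the maximally sparse vectors, so that a single midpoint argument shows both to be basic solutions. No theorem of linear programming or of polyhedral geometry is used. Two examples show that a step in the original proof needs repair and that the threshold cannot be increased in general.

## I. INTRODUCTION

The number of nonzero weights in a design is difficult to minimize directly, and it is often replaced by the cost $\sum_i|a_i|^p$ with $0<p<1$. In their work on beamforming arrays, Leahy and Jeffs [1, Theorem 4] gave a condition under which this replacement is exact. For real weights under linear response constraints, every global minimizer of the cost is maximally sparse provided

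$$p<p_1=\frac{\log[(r+1)/r]}{\log[\Gamma/\Psi]}. \tag{1}$$

Here $r$ is the least feasible number of nonzero weights, and $\Gamma$ and $\Psi$ are the largest and smallest nonzero weight magnitudes among the basic solutions. This paper gives a simpler proof of that result.

We first review the earlier arguments. The proof in [1] is set in the theory of linear programming, and ends by comparing $r\Gamma^p$ with $(r+1)\Psi^p$. This comparison is brief, but it is applied to vectors that have not been shown to be basic, and one of its two bounds is false as stated (Section IV-A). Two facts are needed to complete it.

1) *Every* $l_p$ minimizer is basic. Theorem 2 of [1] supplies only one basic minimizer.
2) *Some* maximally sparse vector is basic. This can be obtained by applying the fundamental theorem of linear programming [2] to a subset of the columns.

Several versions of the equivalence have since been proved. Rinaldi *et al.* [3] treat smooth concave costs, and Fung and Mangasarian [4] treat the $l_p$ cost on bounded linear systems. Peng *et al.* [5] obtain a threshold of the form (1), with different constants, for equality constraints. They confine the solutions to a box, construct an auxiliary polytope of magnitude vectors by projecting a polyhedron, and examine its extreme points. Nakhleh and Nowak [6] use a similar construction for neural networks.

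Closest to the present argument is that of Yang *et al.* [7], who treat an $l_1$ constraint on the residual and note the extension to $l_\infty$. They divide the feasible set among the orthants and use strict concavity to place every minimizer in a finite set of extreme points. A subsequence argument then shows that some threshold exists, but gives no value for it. An explicit threshold takes a further argument, and their bounds on the size of the solutions come from rank and eigenvalue estimates.

The simplification offered here is that facts 1) and 2) are instances of one statement: *a vector that is cheapest among the feasible vectors with the same number of nonzero weights is basic.* This applies to any $l_p$ minimizer, and equally to the cheapest maximally sparse vector. No separate analysis of the sparse solutions is then needed.

The tools are not new. Perturbation along a dependence among columns is classical [2], its combination with strict concavity is familiar in $l_p$ minimization [7], [8], and the final comparison belongs to [1]. The contribution is the choice of comparison vector, which makes these tools sufficient. Section II fixes the notation, Section III states the theorems, and Section IV gives two examples. The complete proofs are in the Appendix.

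## II. PROBLEM FORMULATION

Let $\mathbf F\in\mathbf R^{M\times N}$ be a response matrix, $\mathbf d\in\mathbf R^M$ a desired response, and $\boldsymbol\epsilon\ge\mathbf 0$ a vector of tolerances. With inequalities read componentwise, the feasible set is

$$\Omega=\{\mathbf a\in\mathbf R^N:\ |\mathbf F\mathbf a-\mathbf d|\le\boldsymbol\epsilon\}. \tag{2}$$

We assume that $\Omega$ is nonempty. It may be unbounded, and $\mathbf F$ may have any rank. For $0<p<1$, the *order* and the *cost* of $\mathbf a$ are

$$f(\mathbf a)=\#\{i:a_i\ne0\},\qquad g(\mathbf a)=\sum_{i=1}^N|a_i|^p .$$

Let $r$ be the least order on $\Omega$, let $V$ be the set of feasible vectors of order $r$, and let $U$ be the set of global minimizers of $g$ on $\Omega$. If $r=0$, then $U=V=\{\mathbf 0\}$ for every $p$. We therefore take $r\ge1$.

The constants in (1) are defined through the standard form of the constraints, $\mathbf H\mathbf x=\mathbf b$, $\mathbf x\ge\mathbf 0$, where $\mathbf x=(\mathbf a^+,\mathbf a^-,\mathbf s^+,\mathbf s^-)$ and

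$$\mathbf H=\begin{bmatrix}\mathbf F&-\mathbf F&\mathbf I&\mathbf 0\\ \mathbf F&-\mathbf F&\mathbf 0&-\mathbf I\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}\mathbf d+\boldsymbol\epsilon\\ \mathbf d-\boldsymbol\epsilon\end{bmatrix}.$$

Let $X$ be the set of solutions $\mathbf x\ge\mathbf 0$ with $a_i^+a_i^-=0$ for every $i$. On $X$, the vectors $\mathbf a^+$ and $\mathbf a^-$ are the positive and negative parts of $\mathbf a=\mathbf a^+-\mathbf a^-$, and the equations determine the slacks. Thus $X$ is in one-to-one correspondence with $\Omega$ through

$$\mathbf x(\mathbf a)=\big(\max(\mathbf a,\mathbf 0),\ \max(-\mathbf a,\mathbf 0),\ \mathbf d+\boldsymbol\epsilon-\mathbf F\mathbf a,\ \mathbf F\mathbf a-\mathbf d+\boldsymbol\epsilon\big). \tag{3}$$

*Definition:* A vector $\mathbf a\in\Omega$ is *basic* if the columns of $\mathbf H$ indexed by the support of $\mathbf x(\mathbf a)$ are linearly independent.

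*Definition:* $\Gamma$ and $\Psi$ are the largest and smallest nonzero values of $|a_i|$, over all $i$ and all basic $\mathbf a$.

Independent columns represent $\mathbf b$ in at most one way, so there are finitely many basic vectors. The proof of Theorem 2 produces one, of order $r\ge1$, before using either constant. Hence $0<\Psi\le\Gamma<\infty$. When $\Gamma=\Psi$, we read (1) as $p_1=\infty$.

The first definition is the usual one, and it agrees with the identification in [1] of basic solutions with extreme points. The formal definition in [1] asks only for at most $2M$ nonzero components. Since $\mathbf H$ has $2M$ rows, that class contains ours. Using it can only raise $\Gamma$ and lower $\Psi$, and so can only lower $p_1$. Theorem 2 below therefore gives Theorem 4 of [1] under either reading.

## III. MAXIMALLY SPARSE OPTIMIZATION

### A. Theorems

Both theorems refer to the setting of Section II and are proved in the Appendix.

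*Theorem 1:* Let $0<p<1$. If $\mathbf a\in\Omega$ has least cost among the feasible vectors of order $f(\mathbf a)$, then $\mathbf a$ is basic.

*Theorem 2 (Leahy and Jeffs):* If $0<p<\min(1,p_1)$, then $U\subseteq V$.

### B. Scope of the Argument

Beyond the definitions, the proofs use two facts from calculus: $t^p$ is strictly concave for $t\ge0$, and a continuous function attains its minimum on a nonempty compact set. They need no existence theorem for basic solutions, no extreme point principle, no auxiliary polytope, no prior estimate of the solutions, and no limit $p\to0$.

The block structure of $\mathbf H$ enters only through the correspondence (3). The same proofs therefore apply to any nonempty polyhedron $\{\mathbf a:\mathbf B\mathbf a\le\mathbf c\}$, with $\mathbf H=[\mathbf B\ \ {-\mathbf B}\ \ \mathbf I]$, $\mathbf b=\mathbf c$, and $\Gamma,\Psi$ defined from this system. This covers the sign and magnitude limits on the weights mentioned in [1].

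## IV. EXAMPLES

Neither example is used in the proofs.

### A. The Need for Basic Vectors

Take $\mathbf F=\mathbf I$, $\mathbf d=(2,0)$ and $\boldsymbol\epsilon=(1,1)$, so that $\Omega=[1,3]\times[-1,1]$. Under either definition, the basic vectors are those with $a_1\in\{1,3\}$ and $a_2\in\{-1,0,1\}$. Thus $r=1$, $\Gamma=3$ and $\Psi=1$.

The vector $(2,0)$ is maximally sparse but not basic. Moreover, for $0<\delta<1$, the feasible vector $(1,\delta)$ lies outside $V$ and has cost

$$1+\delta^p<2=(r+1)\Psi^p .$$

The bound $g\ge(r+1)\Psi^p$, asserted in [1, eq. (20)] for all feasible vectors outside $V$, therefore fails. The theorem survives because the bound is needed only at minimizers, and these are basic by Theorem 1.

### B. Sharpness of the Threshold

Fix $r\ge1$ and positive numbers $\gamma,\psi$ with $\gamma/\psi>(r+1)/r$. Take $N=2r+1$ and $\boldsymbol\epsilon=\mathbf 0$, with the constraints $a_i/\gamma+a_j/\psi=1$ for all $i\le r<j$. The feasible set is the line

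$$\mathbf a(t)=\big(\underbrace{t\gamma,\dots,t\gamma}_{r},\ \underbrace{(1-t)\psi,\dots,(1-t)\psi}_{r+1}\big),\qquad t\in\mathbf R .$$

The slacks vanish, and the null space of $\mathbf F$ is spanned by a vector with no zero entry. Hence $\mathbf a(t)$ is basic exactly when it has a zero entry, that is, when $t=0$ or $t=1$. It follows that $\Gamma=\gamma$, $\Psi=\psi$, $p_1<1$ and $V=\{\mathbf a(1)\}$.

The cost attains its minimum on the line, and by Theorem 1 it does so at $\mathbf a(0)$ or $\mathbf a(1)$. For $p_1\le p<1$,

$$g(\mathbf a(0))=(r+1)\psi^p\le r\gamma^p=g(\mathbf a(1)),$$

so $\mathbf a(0)$ belongs to $U$ but not to $V$. Thus the range of $p$ in Theorem 2 is the largest that can be stated in terms of $r$, $\Gamma$ and $\Psi$ alone. Up to the order of the coordinates, the case $r=1$, $\gamma=10$, $\psi=1$ is the line used as an illustration in [1].

## V. CONCLUSION

The theorem of Leahy and Jeffs has been proved, with its original threshold, from one observation: a vector of least cost for its order is basic. Applied to an $l_p$ minimizer, this bounds the optimal cost from below. Applied to the cheapest maximally sparse vector, it bounds the same cost from above.

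As in [1], the result concerns real weights, linear constraints and global minimizers. It gives no guarantee for the local minima reached by a simplex search, and no efficient way to compute $p_1$.

## APPENDIX

*Theorem 1:* Let $0<p<1$. If $\mathbf a\in\Omega$ has least cost among the feasible vectors of order $f(\mathbf a)$, then $\mathbf a$ is basic.

*Proof of Theorem 1:* Suppose not, and put $\mathbf x=\mathbf x(\mathbf a)$. Then $\mathbf H\mathbf z=\mathbf 0$ for some $\mathbf z\ne\mathbf 0$ that vanishes wherever $\mathbf x$ does. Scale $\mathbf z$ so that $|z_j|<x_j$ whenever $x_j>0$. The vectors $\mathbf x\pm\mathbf z$ are nonnegative, satisfy the same equations as $\mathbf x$, and have the same support, so they lie in $X$. By (3), they represent two distinct vectors $\mathbf a',\mathbf a''\in\Omega$ with midpoint $\mathbf a$ and with the same signs and zeros as $\mathbf a$. Thus $|a_i|=(|a_i'|+|a_i''|)/2$ for every $i$, and $|a_i'|\ne|a_i''|$ for some $i$. Strict concavity of $t^p$ gives

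$$g(\mathbf a')+g(\mathbf a'')<2g(\mathbf a).$$

One of $\mathbf a',\mathbf a''$ is therefore cheaper than $\mathbf a$ and of the same order, a contradiction. $\square$

*Theorem 2:* If $0<p<\min(1,p_1)$, then $U\subseteq V$.

*Proof of Theorem 2:* The nonempty set $V=\Omega\cap\{f\le r\}$ is closed, since $\{f\le r\}$ is a finite union of coordinate subspaces. The cost is continuous and has bounded sublevel sets, so it attains its minimum over $V$ at some $\mathbf v$. Let $\mathbf u\in U$. Each of $\mathbf u$ and $\mathbf v$ has least cost for its order, so both are basic by Theorem 1, and their nonzero weights have magnitudes in $[\Psi,\Gamma]$. Hence

$$f(\mathbf u)\,\Psi^p\ \le\ g(\mathbf u)\ \le\ g(\mathbf v)\ \le\ r\,\Gamma^p\ <\ (r+1)\,\Psi^p,$$

where the last inequality is the condition $p<p_1$. Thus $f(\mathbf u)\le r$, and $\mathbf u\in V$. $\square$
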